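\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pbs}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cKi}{\mathcal{K}_\infty}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\uu}{{\underline{u}}}
\newcommand{\ww}{{\underline{w}}}
\newcommand{\zz}{{\underline{z}}}
\newcommand{\emp}{\hat\mu}
\newcommand{\kl}{\operatorname{kl}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
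\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Optimal control of ensembles of discrete-time systems\\ over growing horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal control problems for ensembles of dynamical systems are usually solved on a finite subensemble. In discrete time, Fiedler and Scagliotti justified this by a $\Gamma$-convergence theorem for a fixed horizon. We let the horizon $N$ grow with the number $k$ of systems. For compact input spaces, bounded costs, and prescribed concave, non-contracting moduli of continuity of the dynamics, we determine exactly which growth rates make the approximation consistent for all ensembles. For Lipschitz constant $L$ and inputs in a compact subset of $\R^d$ with nonempty interior, the condition is $N\log N=o(k)$ if $L=1$, and $N^2=o(k)$ if $L>1$. In the worst case, no choice of atoms and weights improves on random sampling. At the critical rate, we compute the $\Gamma$-limit for a scalar linear ensemble with a periodic terminal cost, and find that an entropic functional replaces the average. Finally, for time-averaged costs and compact nonexpansive ensembles with an approximate controllability property, we show that the sampled optimal values converge uniformly over all horizons, and we identify the limit problem.
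\end{abstract}

\section{Introduction}
An ensemble is a family of dynamical systems driven by one common input. Such families describe inhomogeneous quantum systems \cite{LK}, as well as single systems with an uncertain parameter. If the parameter has law $\mu$, a natural objective is the $\mu$-average of the individual costs, and in computations $\mu$ is replaced by a measure with $k$ atoms. In continuous time, this step was analysed by $\Gamma$-convergence in \cite{S23}; see \cite{S25,SS} for minimax and risk-averse objectives. In discrete time, Fiedler and Scagliotti \cite[Theorem~9]{FS} proved $\Gamma$-convergence for nonlinear systems on metric spaces. They fix the horizon $N$, assume that all integrated stage and terminal costs converge, and name the infinite horizon as a direction for further work.

Much is known for a fixed horizon. There are general epi-convergence theorems for expectations \cite{AW,FKR}, and for control-affine ensembles there are convergence rates and limit distributions \cite{MM,JM,AMS}. Long horizons have been studied for a single system \cite{QR,DF}, and for discounted closed-loop stochastic control \cite{CIM}. These results do not say how long a horizon a subensemble of size $k$ can support. The difficulty is that a long input sequence can be tailored to the selected systems.

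In this work, we extend the convergence theorem of \cite{FS} to horizons $N=N_k$, and we find the limits of such an extension. For compact input spaces and bounded costs, the relevant quantity is a number $h$, the metric entropy of the input sequences per sampled system. If $h=0$, random sampling is consistent, and if $0<h<\infty$, its error obeys a relative entropy bound, cf.\ Theorem~\ref{thm:upper} and Corollary~\ref{cor:min}. For concave, non-contracting moduli, this bound cannot be improved by any choice of $k$ atoms and weights, even if $\mu$ is known, cf.\ Theorem~\ref{thm:converse}. This gives a necessary and sufficient growth condition in Corollary~\ref{cor:iff}. The obstruction is already present for $x_+=Lax+u$ with $|a|=1$ and a periodic terminal cost, for which Theorem~\ref{thm:linear} gives the $\Gamma$-limit at the critical rate. In contrast, Theorem~\ref{thm:ergodic} needs no growth condition. It treats the long-run average cost of compact nonexpansive ensembles under a controllability assumption. We also note that, for a fixed horizon and finite costs, the hypothesis of \cite{FS} on the integrated costs reduces to one scalar condition, cf.\ Proposition~\ref{prop:fixed}.

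Several of our tools come from other fields. Theorem~\ref{thm:upper} is an application of the covering and Chernoff argument of learning theory \cite{VC,Lan}, and tightness of the resulting bound for random samples and independent hypotheses is discussed in \cite{Lan}. The main contributions are therefore Theorems~\ref{thm:converse}, \ref{thm:linear}, and \ref{thm:ergodic}. The rate $N^2$ has a counterpart in the quadratic VC dimension of certain neural networks \cite{KS}. The limit in Theorem~\ref{thm:linear} is of the type found in the random energy model \cite{Der}. Its proof combines second moments with concentration, as in \cite{Fri}, and a related second moment computation for a perceptron with periodic activation appears in \cite{SWP}. The construction of an invariant measure in Lemma~\ref{lem:recovery} is borrowed from the theory of subadditive growth rates \cite{Cao}, and the role of nonexpansiveness in long-run control is known from \cite{QR}.

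\emph{Outline} Section~\ref{sec:prelim} fixes the setting and collects auxiliary results. Section~\ref{sec:approx} contains the general convergence results, and Section~\ref{sec:sharp} proves their sharpness. Long-run averages are treated in Section~\ref{sec:ergodic}, and Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The Borel probability measures on a metric space $S$ form the set $\Pbs(S)$, and $\weak$ stands for weak convergence. The class $\cKi$ consists of the increasing homeomorphisms of $[0,\infty)$. The unit circle $\T\subset\C$ carries its normalised Haar measure, and $|A|$ is the measure of $A\subseteq\T$. The relative entropy of two Bernoulli laws is
\[
\kl(q\,\|\,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}=\sup_{t\in\R}\big\{tq-\log(1-p+pe^t)\big\}.
\]

\subsection{Setup}
Let $X$, $U$, $\Theta$ be metric spaces, with $\Theta$ separable, and let $\mu\in\Pbs(\Theta)$. As in \cite{FS}, the ensemble is
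\[
x_+=f(x,u,\theta),\qquad \theta\in\Theta,
\]
with initial states $\bar x_0\colon\Theta\to X$. We write $\phi^\theta_{\uu,x}(n)$ for the state reached from $x$ after $n$ steps of the input sequence $\uu$, and we omit $x$ if $x=\bar x_0(\theta)$. The stage cost is $\ell(x,u,\theta)=\ell_u(u)+\ell_0(x,u,\theta)$ and the terminal cost is $F(x,\theta)$, where $\ell_u,\ell_0,F$ take values in $[0,\infty)$. Put
\begin{align*}
S_N(x,\uu,\theta)&=\sum_{n=0}^{N-1}\ell\big(\phi^\theta_{\uu,x}(n),\uu(n),\theta\big),\\
J_N(\uu,\theta)&=\frac1N S_N(\bar x_0(\theta),\uu,\theta)+F\big(\phi^\theta_\uu(N),\theta\big),
\end{align*}
and let $J_N^0$ be $J_N$ without the terms $\ell_u$. The factor $1/N$ makes different horizons comparable. For fixed $N$ it can be absorbed into $\ell$, which gives the cost of \cite{FS}. For $\nu\in\Pbs(\Theta)$, let
\[
\bar J_N(\uu,\nu)=\int_\Theta J_N(\uu,\theta)\diff\nu(\theta),\qquad \bar V_N(\nu)=\inf_{\uu\in U^N}\bar J_N(\uu,\nu).
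\]
We also regard $\bar J_N(\cdot,\nu)$ as a functional on the space $U^\infty$ of infinite sequences, with the product topology. Throughout, $\theta_1,\theta_2,\ldots$ are independent with law $\mu$, and $\emp_k=\frac1k\sum_{i=1}^k\delta_{\theta_i}$.

\subsection{Continuity properties}
The following assumption is in force in the whole paper.
\begin{assumption}\label{a:cont}
The maps $\bar x_0,f,\ell_0,F$ are continuous, and $\ell_u$ is lower semicontinuous. There are $\alpha_x,\alpha_u,\gamma\in\cKi$, with $\alpha_x(s)\ge s$ for $s\in[0,1]$, such that for all arguments
\begin{align*}
d_X\big(f(x,u,\theta),f(x',u',\theta)\big)&\le\alpha_x(d_X(x,x'))+\alpha_u(d_U(u,u')),\\
|\ell_0(x,u,\theta)-\ell_0(x',u',\theta)|&\le\gamma(d_X(x,x'))+\gamma(d_U(u,u')),\\
|F(x,\theta)-F(x',\theta)|&\le\gamma(d_X(x,x')).
\end{align*}
\end{assumption}
Since moduli can be enlarged, this is equivalent to Assumptions~1, 2, and 5 of \cite{FS}. The inequality $\alpha_x(s)\ge s$ only means that we do not ask for contraction. We compare two input sequences by the recursion
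\[
\rho_0=0,\qquad \rho_{n+1}(\uu,\uu')=\alpha_x\big(\rho_n(\uu,\uu')\big)+\alpha_u\big(d_U(\uu(n),\uu'(n))\big).
\]
\begin{lemma}\label{lem:cont}
There is a continuous function $\Delta_N$ on $U^N\times U^N$, vanishing on the diagonal, with $|J_N^0(\uu,\theta)-J_N^0(\uu',\theta)|\le\Delta_N(\uu,\uu')$ for all $\theta$. If $\rho_N(\uu,\uu')<\varepsilon\le1$, then
\[
\Delta_N(\uu,\uu')\le\omega(\varepsilon):=2\gamma(\varepsilon)+\gamma(\alpha_u^{-1}(\varepsilon)).
\]
\end{lemma}
\begin{proof}
By induction, $d_X(\phi^\theta_\uu(n),\phi^\theta_{\uu'}(n))\le\rho_n$. Hence we can take
\[
\Delta_N=\gamma(\rho_N)+\frac1N\sum_{n<N}\big[\gamma(\rho_n)+\gamma\big(d_U(\uu(n),\uu'(n))\big)\big].
\]
If $\rho_n\ge\varepsilon$, then $\rho_{n+1}\ge\alpha_x(\varepsilon)\ge\varepsilon$. So $\rho_N<\varepsilon$ forces $\rho_n<\varepsilon$ for all $n\le N$, and also $\alpha_u(d_U(\uu(n),\uu'(n)))\le\rho_{n+1}<\varepsilon$ for $n<N$.
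\end{proof}

\begin{definition}
Let $U$ be compact and $\varepsilon\in(0,1]$. A subset of $U^N$ is \emph{$\varepsilon$-separated} if $\rho_N\ge\varepsilon$ on all pairs of distinct elements. We denote by $H_N(\varepsilon)$ the logarithm of the largest cardinality of such a set.
\end{definition}
This number is finite, because $\rho_N$ is uniformly continuous and vanishes on the diagonal. It depends on the ensemble only through $U,\alpha_x,\alpha_u$. If $U$ is finite, then $H_N(\varepsilon)=N\log\#U$ for small $\varepsilon$. The next lemma covers Lipschitz and H\"older dynamics.

\begin{lemma}\label{lem:entropy}
Let $U\subset\R^d$ be compact with nonempty interior, let $\alpha_u(s)=cs$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If $\alpha_x(s)=Ls$ with $L\ge1$, then $H_N(\varepsilon)=\frac d2N(N-1)\log L+dN\log N+O(N)$.
\item If $\alpha_x(s)=s^\beta$ with $0<\beta<1$, then $\beta^NH_N(\varepsilon)$ lies between two positive constants for large $N$.
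\end{enumerate}
\end{lemma}
\begin{proof}
1) Here $\rho_N$ comes from the norm $c\sum_nL^{N-1-n}|\zz(n)|$ on $\R^{dN}$. If $v_d$ is the volume of the Euclidean unit ball in $\R^d$, a ball of radius $r$ in this norm has volume
\[
(r/c)^{dN}L^{-dN(N-1)/2}\,\frac{(d!\,v_d)^N}{(dN)!}.
\]
Take a largest $\varepsilon$-separated set. The balls of radius $\varepsilon$ around its points cover $U^N$. The open balls of radius $\varepsilon/2$ are disjoint and lie in $\tilde U^N$, where $\tilde U$ is the $\varepsilon/(2c)$-neighbourhood of $U$. Comparing volumes and using Stirling's formula gives the claim.

2) We have $\rho_N\ge(c|\uu(0)-\uu'(0)|)^{\beta^{N-1}}$. Varying only the first input therefore gives $H_N(\varepsilon)\ge d\beta^{1-N}\log(1/\varepsilon)-O(1)$. Conversely, let $t_N=\varepsilon$ and $t_n=(t_{n+1}/2)^{1/\beta}$, so that $\log(1/t_n)=O(\beta^{n-N})$. If $c|\uu(n)-\uu'(n)|<t_{n+1}/2$ for all $n$, then $\rho_n<t_n$ by induction. Partitioning each factor of $U^N$ accordingly yields $H_N(\varepsilon)\le d\sum_{n=1}^N\log(1/t_n)+O(N)=O(\beta^{-N})$.
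\end{proof}

\subsection{Background from calculus of variations and probability}
Functionals $\cF_k$ on a metric space \emph{$\Gamma$-converge} to $\cF$ if $\liminf_k\cF_k(z_k)\ge\cF(z)$ whenever $z_k\to z$, and if each $z$ is the limit of a sequence with $\limsup_k\cF_k(z_k)\le\cF(z)$. The second condition holds if and only if $\limsup_k\inf_O\cF_k\le\cF(z)$ for every neighbourhood $O$ of $z$. Under $\Gamma$-convergence, limit points of minimisers of $\cF_k$ minimise $\cF$ \cite{DM}.

We use Hoeffding's lemma and inequality, and McDiarmid's inequality \cite{BLM}. The latter states that if a function $Z$ of $k$ independent variables changes by at most $1/k$ when one variable is changed, then $\Prob(\pm(Z-\E Z)\ge s)\le e^{-2ks^2}$ for $s\ge0$. We also need the matrix Chernoff bound \cite[Section~5]{Tro}: independent positive semidefinite $N\times N$ matrices $Y_i$ with $\E Y_i=I$ and $\|Y_i\|\le N$ satisfy
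\begin{equation}\label{eq:tropp}
\Prob\Big(\Big\|\frac1k\sum_{i=1}^kY_i\Big\|\ge t\Big)\le N(e/t)^{tk/N},\qquad t\ge e.
\end{equation}

For bounded measurable $g\colon\Theta\to\R$ and $h\in[0,\infty)$, define
\[
\cE_h(g)=\sup_{t>0}\,-\frac1t\Big(h+\log\int_\Theta e^{-tg}\diff\mu\Big).
\]
Up to signs, this is the entropic value-at-risk \cite{AJ}. It is monotone in $g$, it commutes with the addition of constants, and $\cE_0(g)=\int g\diff\mu$. Markov's inequality for $\exp(-t\sum_ig(\theta_i))$, followed by a monotone limit, gives
\begin{equation}\label{eq:chernoff}
\Prob\Big(\int g\diff\emp_k<\cE_h(g)\Big)\le e^{-kh}.
\end{equation}
The map $h\mapsto\cE_h(g)$ is convex and nonincreasing. If $g$ takes values in an interval of length $B$, convexity and Hoeffding's lemma thus yield, for $\delta>0$,
\begin{equation}\label{eq:hcont}
0\le\cE_h(g)-\cE_{h+\delta}(g)\le\cE_0(g)-\cE_\delta(g)\le B\sqrt{\delta/2}.
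\end{equation}

\section{Approximation over growing horizons}\label{sec:approx}
We first settle the case of a fixed horizon. The next observation replaces Assumption~6 of \cite{FS}, which concerns every input and every stage, by one condition that is also necessary.

\begin{proposition}\label{prop:fixed}
Fix $N$ and let $\mu_k\weak\mu$. Suppose that some $\uu^\circ\in U^N$ has finite cost under $\mu$ and all $\mu_k$, and put $c_k=\bar J_N(\uu^\circ,\mu_k)-\bar J_N(\uu^\circ,\mu)$. Then $\bar J_N(\cdot,\mu_k)-c_k$ $\Gamma$-converges to $\bar J_N(\cdot,\mu)$. In particular, limit points of minimisers are always minimisers. The functionals $\bar J_N(\cdot,\mu_k)$ themselves $\Gamma$-converge to $\bar J_N(\cdot,\mu)$ if and only if $c_k\to0$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:cont}, the continuous function $J_N^0(\uu,\cdot)-J_N^0(\uu^\circ,\cdot)$ is bounded. Its integral $e_k(\uu)$ against $\mu_k-\mu$ therefore tends to zero, and $|e_k(\uu)-e_k(\uu')|\le2\Delta_N(\uu,\uu')$. Hence, whenever $\uu^{(k)}\to\uu$,
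\[
\bar J_N(\uu^{(k)},\mu_k)-c_k=\bar J_N(\uu^{(k)},\mu)+e_k(\uu^{(k)})=\bar J_N(\uu^{(k)},\mu)+o(1).
\]
By Lemma~\ref{lem:cont} again, $\bar J_N(\cdot,\mu)$ is finite and lower semicontinuous. This gives the first claim and the sufficiency of $c_k\to0$. For the necessity, the $\liminf$-condition along a constant sequence gives $\liminf_kc_k\ge0$, and a recovery sequence gives $\limsup_kc_k\le0$.
\end{proof}

\subsection{Assumptions}
For varying horizons we need bounds that do not depend on $N$.
\begin{assumption}\label{a:bdd}
$U$ is compact, and $B:=\sup\ell+\sup F<\infty$.
\end{assumption}
Minimisers then exist by lower semicontinuity. Given a deterministic sequence of horizons $(N_k)_k$, we define its \emph{entropy per system} by
\begin{equation}\label{eq:h}
h=\sup_{0<\varepsilon<1}\ \limsup_k\frac{H_{N_k}(\varepsilon)}k\in[0,\infty].
\end{equation}
Bounded horizons have $h=0$. In the first case of Lemma~\ref{lem:entropy} with $L>1$, we have $h=\frac d2\log L\cdot\limsup_kN_k^2/k$.

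\subsection{Convergence results}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:cont} and \ref{a:bdd} hold, and let $h<\infty$. Almost surely, there are numbers $\eta_k\to0$ such that for all $k$ and all $\uu\in U^{N_k}$,
\[
\cE_h\big(J_{N_k}(\uu,\cdot)\big)-\eta_k\ \le\ \bar J_{N_k}(\uu,\emp_k)\ \le\ -\cE_h\big(-J_{N_k}(\uu,\cdot)\big)+\eta_k.
\]
\end{theorem}
\begin{proof}
The terms $\ell_u$ contribute the same constant to all three expressions, so we may assume $\ell_u=0$. Fix $\varepsilon\in(0,1)$ and $\delta>0$. For large $k$, a largest $\varepsilon$-separated set in $U^{N_k}$ has at most $e^{(h+\delta/2)k}$ elements. Apply \eqref{eq:chernoff}, with $h+\delta$ in place of $h$, to $\pm J_{N_k}(\zz,\cdot)$ for each element $\zz$. The total failure probability is at most $2e^{-\delta k/2}$, which is summable.

Every $\uu$ satisfies $\rho_{N_k}(\uu,\zz)<\varepsilon$ for some such $\zz$. By the Borel--Cantelli lemma, Lemma~\ref{lem:cont}, and \eqref{eq:hcont}, both inequalities hold almost surely for large $k$ with error $2\omega(\varepsilon)+B\sqrt{\delta/2}$. Now let $\varepsilon,\delta\to0$ along a sequence.
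\end{proof}

\begin{corollary}\label{cor:min}
In the setting of Theorem~\ref{thm:upper}, the following holds almost surely, for every choice of minimisers $\uu^{(k)}$ of $\bar J_{N_k}(\cdot,\emp_k)$.
\begin{enumerate}
\item If $h=0$, then
\begin{equation}\label{eq:unif}
\sup_{\uu}\big|\bar J_{N_k}(\uu,\emp_k)-\bar J_{N_k}(\uu,\mu)\big|\to0.
\end{equation}
Hence the two sequences of functionals have the same $\Gamma$-limits on $U^\infty$ along every subsequence, and both $\bar V_{N_k}(\emp_k)$ and $\bar J_{N_k}(\uu^{(k)},\mu)$ equal $\bar V_{N_k}(\mu)+o(1)$.
\item If $B\le1$, every limit point $(q,v,p)$ of $\big(\bar V_{N_k}(\emp_k),\bar V_{N_k}(\mu),\bar J_{N_k}(\uu^{(k)},\mu)\big)$ satisfies
\begin{equation}\label{eq:region}
q\le v\le p,\qquad \kl(q\,\|\,p)\le h.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1) follows from $\cE_0(g)=\int g\diff\mu$. In part 2), $v\le p$ is clear. Hoeffding's inequality and the Borel--Cantelli lemma, applied to deterministic minimisers of $\bar J_{N_k}(\cdot,\mu)$, give $q\le v$. For $g\in[0,1]$ and $t\in\R$ we have $e^{tg}\le1-g+ge^t$. Inserting this into the two bounds of Theorem~\ref{thm:upper} at $\uu^{(k)}$ and passing to the limit gives $tq-\log(1-p+pe^t)\le h$ for $t<0$ and $t>0$, respectively.
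\end{proof}

\section{Sharpness of the growth condition}\label{sec:sharp}
\subsection{Arbitrary atoms and weights}
One might hope to improve on \eqref{eq:region} by choosing the subensemble carefully. To rule this out, we construct a small family of sets that no measure with $k$ atoms integrates correctly.

\begin{lemma}\label{lem:sets}
Let $\mu$ be the fair coin measure on $\Theta=\{0,1\}^{\mathbb N}$, let $0<q<p<1$, and let $h'>\kl(q\,\|\,p)$. For all large $k$ there are clopen sets $A_1,\ldots,A_M\subseteq\Theta$ with $M+1\le e^{h'k}$ and $\mu(A_j)\ge p$ for all $j$, such that $\min_j\nu(A_j)\le q$ for every $\nu\in\Pbs(\Theta)$ supported on at most $k$ points.
\end{lemma}
\begin{proof}
Choose $0<q''<q'<q$, $p<p'<1$, and $\kappa$ with $\kl(q''\,\|\,p')<\kappa<h'$. Split $\Theta$ into $m$ cylinders of equal measure, where $k^2\le m<2k^2$. Under $\Prob_t$, let $A$ be the random union that contains each cylinder independently with probability $t$.

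Fix $\nu$ supported on at most $k$ points. By Markov's inequality, $\Prob_{q''}(\nu(A)\le q')\ge1-q''/q'=:2c$. Consider the log-likelihood ratio of $\Prob_{q''}$ to $\Prob_{p'}$ on the cylinders charged by $\nu$. Under $\Prob_{q''}$, it has mean at most $k\kl(q''\,\|\,p')$ and variance $O(k)$. For large $k$, uniformly in $\nu$, it thus exceeds $\kappa k$ with probability at most $c$. A change of measure gives
\[
\Prob_{p'}(\nu(A)\le q')\ge ce^{-\kappa k}.
\]

Draw $M=\lfloor e^{h'k}\rfloor-1$ independent sets $A_j$ from $\Prob_{p'}$. The probability that $\nu(A_j)>q'$ for all $j$ is at most $\exp(-cMe^{-\kappa k})$, which is doubly exponentially small in $k$. There are at most $(m(k^2+1))^k=e^{O(k\log k)}$ probability vectors on the cylinders with at most $k$ nonzero entries, all multiples of $k^{-2}$. With probability tending to one, each of these vectors therefore gives mass at most $q'$ to some $A_j$. A general $\nu$ can be rounded to such a vector while changing the mass of each union of cylinders by at most $1/k$, and $1/k\le q-q'$ for large $k$. Finally, by Hoeffding's inequality, the probability that $\mu(A_j)<p$ for some $j$ is at most $Me^{-2k^2(p'-p)^2}\to0$.
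\end{proof}

\begin{theorem}\label{thm:converse}
Let $U$ be compact, and let $\alpha_x,\alpha_u\in\cKi$ be concave, with $\alpha_x(s)\ge s$ on $[0,1]$. Let $\varepsilon\in(0,1)$, $0<q<v<p<1$, and $h'>\kl(q\,\|\,p)$. There are an integer $k_0$ and an ensemble with these $U,\alpha_x,\alpha_u$, which satisfies Assumptions~\ref{a:cont} and \ref{a:bdd} with $\Theta$ compact and $B\le1$, such that the following holds. If $k\ge k_0$ and $H_N(\varepsilon)\ge h'k$, then for \emph{every} $\nu\in\Pbs(\Theta)$ supported on at most $k$ points and every minimiser $\uu$ of $\bar J_N(\cdot,\nu)$,
\[
\bar V_N(\nu)\le q,\qquad \bar V_N(\mu)=v,\qquad \bar J_N(\uu,\mu)\ge p.
\]
\end{theorem}
\begin{proof}
Take $\Theta$ and $\mu$ as in Lemma~\ref{lem:sets}, and let that lemma apply for $k\ge k_0$. Concave moduli are subadditive, so each $\rho_n$ is a metric on $U^n$. Let $X$ be the disjoint union of the spaces $U^n$, $n\ge0$. Put $d_X=\min(\rho_n,1)$ on $U^n$, and $d_X=1$ between words of different lengths. The initial state is the empty word, and $f(x,u,\theta)$ appends $u$ to $x$, so $\phi^\theta_\uu(N)=\uu$. The estimate for $f$ in Assumption~\ref{a:cont} follows from the recursion for $\rho_n$ if $d_X(x,x')<1$, and from $\alpha_x(1)\ge1$ otherwise. Set $\ell=0$.

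We define $F$ on each $U^N$ separately. Let $k(N)=\lfloor H_N(\varepsilon)/h'\rfloor$. If $k(N)<k_0$, set $F=v$. Otherwise, take the sets $A_1,\ldots,A_M$ of Lemma~\ref{lem:sets} for $k(N)$. Since $M+1\le e^{H_N(\varepsilon)}$, there are $\varepsilon$-separated points $\zz_0,\ldots,\zz_M\in U^N$. Put
\[
F(x,\theta)=v+\sum_{j=1}^Mb_j(x)\big(\mathbf 1_{A_j}(\theta)-v\big),\qquad b_j(x)=\max\Big\{0,\,1-\frac2\varepsilon d_X(x,\zz_j)\Big\}.
\]
At each $x$, at most one $b_j$ is nonzero. Hence $F$ takes values in $[0,1]$, is $4/\varepsilon$-Lipschitz in $x$ on all of $X$, and is jointly continuous because the $A_j$ are clopen.

Let $k,N,\nu$ be as in the statement, so that $k_0\le k\le k(N)$. Since $\mu(A_j)\ge p>v$, we have $\bar J_N(\cdot,\mu)\ge v$, with equality at $\zz_0$. On the other hand, $\bar J_N(\zz_j,\nu)=\nu(A_j)\le q<v$ for some $j\ge1$. A minimiser $\uu$ for $\nu$ must therefore have $b_j(\uu)>0$ for some $j$ with $\nu(A_j)<v$. Minimality forces $b_j(\uu)=1$, so $\bar J_N(\uu,\mu)=\mu(A_j)\ge p$.
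\end{proof}

If $\kl(q\,\|\,p)<h$, we can choose $\varepsilon$ and $h'$ such that Theorem~\ref{thm:converse} applies with $N=N_k$ for infinitely many $k$. So the constant $h$ in \eqref{eq:region} cannot be lowered by any rule for selecting $k$ atoms and their weights. In particular, we obtain the following characterisation.

\begin{corollary}\label{cor:iff}
Let $U,\alpha_x,\alpha_u$ be as in Theorem~\ref{thm:converse}, and consider all ensembles with these data that satisfy Assumptions~\ref{a:cont} and \ref{a:bdd}. For a sequence $(N_k)_k$, the following are equivalent.
\begin{enumerate}
\item $h=0$.
\item For each ensemble and each $\mu$, \eqref{eq:unif} holds almost surely.
\item For each ensemble and each $\mu$, there are $\nu_k\in\Pbs(\Theta)$ supported on at most $k$ points with $\bar V_{N_k}(\nu_k)-\bar V_{N_k}(\mu)\to0$.
\end{enumerate}
For finite $U$ with $\#U\ge2$, the condition is $N_k=o(k)$. In the setting of Lemma~\ref{lem:entropy}, it is $N_k\log N_k=o(k)$ for $L=1$, $N_k^2=o(k)$ for $L>1$, and $\beta^{-N_k}=o(k)$ in the H\"older case.
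\end{corollary}
\begin{proof}
Corollary~\ref{cor:min} shows that 1) implies 2), and 2) clearly implies 3). If $h>0$, there are $\varepsilon$ and $h'>0$ with $H_{N_k}(\varepsilon)\ge h'k$ infinitely often. Theorem~\ref{thm:converse}, with $q<v<p$ close to each other, then contradicts 3). The explicit conditions follow from \eqref{eq:h} and the formulas for $H_N$.
\end{proof}

\subsection{The \texorpdfstring{$\Gamma$}{Gamma}-limit at the critical rate}
The ensemble in Theorem~\ref{thm:converse} stores its whole input history. We now show that, under random sampling, one complex state and linear dynamics already lead to a different limit.

\begin{example}\label{ex:linear}
Let $X=\C$, let $U$ be the closed unit disc, and let $\mu$ be the Haar measure on $\Theta=\T^3$. Fix $L\ge1$ and a Lipschitz function $\psi\colon\T\to[0,1]$. For $\theta=(a,b,c)$, put
\[
f(x,u,\theta)=Lax+u,\qquad \bar x_0=0,\qquad \ell=0,\qquad F(x,\theta)=\psi\big(c\,e^{\mathrm i\Re(bx)}\big).
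\]
Because $c$ is uniform, $J_N(\uu,\cdot)$ has the law of $\psi$ on $\T$ for all $N$ and $\uu$. In particular, $\bar J_N(\uu,\mu)=\int_\T\psi$. We write $\cE_h(\psi)$ for the common value of $\cE_h(J_N(\uu,\cdot))$, and we set
\[
\lambda_N=N(N-1)\log L+N\log N.
\]
\end{example}

The terminal state is a polynomial in $a$. The main estimate says that two random inputs rarely produce nearby terminal states on a large set of values of $a$.

\begin{lemma}\label{lem:small}
Let $r,R>0$, and let $\zeta_0,\ldots,\zeta_{N-1}$ be independent complex random variables with densities at most $1/\pi$. Put $Q(a)=r\sum_{n<N}\zeta_n(La)^n$ and $m(Q)=|\{a\in\T:|Q(a)|\le R\}|$. Then
\[
\E\,e^{\lambda_Nm(Q)}\le\big(2+2R^2/r^2\big)^N.
\]
\end{lemma}
\begin{proof}
Fix $a\in\T$, and let $z_j=ae^{2\pi\mathrm ij/N}$ for $0\le j<N$. Let $S$ be a set of $s\ge1$ indices. The $s\times N$ matrix $P=(z_j^n/\sqrt N)_{j\in S,\,n<N}$ has orthonormal rows. By the Cauchy--Binet formula, the numbers $p_T=|\det P_T|^2$, where $T$ runs over the sets of $s$ columns, sum to one. If $P_n$ is the $n$-th column, the same formula gives
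\[
\sum_{T\not\ni n}p_T=\det(I-P_nP_n^*)=1-s/N,\qquad\text{so}\qquad\sum_{T\ni n}p_T=s/N.
\]
For the matrix $G=(L^nz_j^n)_{j\in S,\,n<N}$, Jensen's inequality now yields
\[
\sum_T|\det G_T|^2=N^s\sum_Tp_T\,L^{2\sum_{n\in T}n}\ge N^sL^{s(N-1)}=e^{s\lambda_N/N}.
\]
Thus $|\det G_T|^2\ge2^{-N}e^{s\lambda_N/N}$ for some $T$. Condition on the $\zeta_n$ with $n\notin T$. Then $(Q(z_j))_{j\in S}$ is an affine function of $(\zeta_n)_{n\in T}$ with real Jacobian $r^{2s}|\det G_T|^2$. Consequently,
\[
\Prob\big(|Q(z_j)|\le R\text{ for all }j\in S\big)\le2^N(R/r)^{2s}e^{-s\lambda_N/N},
\]
which also holds for $s=0$. Let $K(a)$ be the number of $j$ with $|Q(z_j)|\le R$. Summing over $S$, we get $\E\,e^{\lambda_NK(a)/N}\le2^N(1+R^2/r^2)^N$. Since $m(Q)=\int_\T K(a)/N\diff a$, another application of Jensen's inequality completes the proof.
\end{proof}

Next, we find inputs with a low sampled cost near any given input.

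\begin{lemma}\label{lem:second}
In Example~\ref{ex:linear}, let $\lambda_{N_k}/k\to\chi\in(0,\infty)$. Let $\tau$ be a positive continuous probability density on $\T$ with $D:=\int\tau\log\tau<\chi$. Fix $\uu\in U^\infty$ and $r\in(0,1)$, and put
\[
Z_k=\min_{\ww\in U^{N_k}}\bar J_{N_k}\big((1-r)\uu+r\ww,\emp_k\big).
\]
Then $\limsup_kZ_k\le\int\psi\tau$ almost surely.
\end{lemma}
\begin{proof}
Write $N=N_k$, and note that $N\to\infty$ and $N=o(k)$. Let $\theta_i=(a_i,b_i,c_i)$, and let $y_i(\ww)\in\T$ be the argument of $\psi$ for the system $\theta_i$ under the input $(1-r)\uu+r\ww$. For fixed $\ww$, the pairs $(a_i,y_i(\ww))$ are independent and uniform on $\T^2$.

\underline{First moment} Fix $\eta>0$. Split $\T$ into $N\lceil1/\eta\rceil$ equal half-open arcs, and let $\mathcal A$ be the family of their unions. It has $e^{o(k)}$ members. Define $W(\ww)=\prod_{i\le k}\tau(y_i(\ww))$ if
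\begin{equation}\label{eq:typical}
\frac1k\sum_{i\le k}\psi(y_i(\ww))\le\int\psi\tau+\eta,\qquad
\frac1k\sum_{i\le k:\,a_i\in A}\log\tau(y_i(\ww))\le D|A|+\eta\quad\text{for all }A\in\mathcal A,
\end{equation}
and $W(\ww)=0$ otherwise. Then $\E W(\ww)$ is the probability of \eqref{eq:typical} when the $y_i$ are drawn with density $\tau$, independently of each other and of the $a_i$. This probability does not depend on $\ww$, and it tends to one by Hoeffding's inequality and a union bound. Let $\bar W$ be the average of $W(\ww)$ over uniform $\ww\in U^N$. For large $k$, we have $\E\bar W\ge1/2$.

\underline{Second moment} For a pair $\ww,\ww'$, the difference of the terminal states is
\[
Q(a)=r\sum_{n<N}(La)^{N-1-n}\big(\ww(n)-\ww'(n)\big).
\]
Let $\hat\tau_j$ be the Fourier coefficients of $\tau$. Integrating over $c_i$ and then over $b_i$ gives
\[
\E\big[\tau(y_i(\ww))\,\tau(y_i(\ww'))\,\big|\,a_i\big]=\sum_{j\in\mathbb Z}|\hat\tau_j|^2\int_\T e^{\mathrm ij\Re(bQ(a_i))}\diff b.
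\]
The integral is the Bessel function of order zero at $j|Q(a_i)|$. This function is bounded by one and vanishes at infinity. Since $\hat\tau_0=1$ and $\sum_j|\hat\tau_j|^2<\infty$, there is $R=R(\tau,\eta)$ such that the sum is at most $e^\eta$ whenever $|Q(a_i)|>R$.

Let $A\in\mathcal A$ be the union of the arcs that meet $\{|Q|\le R\}$. The trigonometric polynomial $|Q|^2-R^2$ either vanishes identically or has fewer than $2N$ zeros. So at most $2N$ arcs meet both this set and its complement, and $|A|\le m(Q)+2\eta$. Using \eqref{eq:typical} for $\ww'$, we obtain
\[
W(\ww)W(\ww')\le e^{k(D|A|+\eta)}\prod_{a_i\in A}\tau(y_i(\ww))\prod_{a_i\notin A}\tau(y_i(\ww))\,\tau(y_i(\ww')).
\]
The set $A$ does not depend on the sample. Given the $a_i$, the factors are independent, with means $1$ in the first product and at most $e^\eta$ in the second. Hence
\[
\E[W(\ww)W(\ww')]\le\exp\big(kD\,m(Q)+2\eta(1+\chi)k\big).
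\]
For large $k$ we have $kD\le\lambda_N$. For independent uniform $\ww,\ww'$, the differences $\ww(n)-\ww'(n)$ are independent with densities at most $1/\pi$. Lemma~\ref{lem:small} and $N=o(k)$ therefore give $\E\bar W^2\le e^{3\eta(1+\chi)k}$ for large $k$.

\underline{Concentration} By the Cauchy--Schwarz inequality,
\[
\Prob\Big(Z_k\le\int\psi\tau+\eta\Big)\ge\Prob(\bar W>0)\ge\tfrac14e^{-3\eta(1+\chi)k}.
\]
Changing one $\theta_i$ changes $Z_k$ by at most $1/k$. Comparison with McDiarmid's inequality shows that
\[
\limsup_k\E Z_k\le\int\psi\tau+\eta+\sqrt{3\eta(1+\chi)/2}.
\]
Here $\eta$ is arbitrary. McDiarmid's inequality and the Borel--Cantelli lemma also give $Z_k-\E Z_k\to0$ almost surely.
\end{proof}

\begin{theorem}\label{thm:linear}
In Example~\ref{ex:linear}, let $\lambda_{N_k}/k\to\chi\in(0,\infty)$. Almost surely, $\bar J_{N_k}(\cdot,\emp_k)$ $\Gamma$-converges on $U^\infty$ to the constant $\cE_\chi(\psi)$, and $\bar V_{N_k}(\emp_k)\to\cE_\chi(\psi)$. If $\psi$ is not constant, this limit is strictly below the true cost $\int\psi$.
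\end{theorem}
\begin{proof}
\underline{$\liminf$-condition} We show that $\liminf_k\bar V_{N_k}(\emp_k)\ge\cE_\chi(\psi)$. If $L>1$, Lemma~\ref{lem:entropy} with $d=2$ gives $h=\chi$, and Theorem~\ref{thm:upper} applies.

Let $L=1$ and $N=N_k$, so that $k/N\sim(\log k)/\chi$. Apply \eqref{eq:tropp} to $Y_i=\xi_i\xi_i^*$, where $\xi_i=(a_i^n)_{n<N}$. For a large fixed $t$, the bound is summable in $k$. Almost surely, for large $k$ and all $\uu,\uu'\in U^N$, we thus have
\[
\frac1k\sum_{i\le k}\big|\phi^{\theta_i}_\uu(N)-\phi^{\theta_i}_{\uu'}(N)\big|^2\le t\,\|\uu-\uu'\|_2^2.
\]
So $\bar J_N(\cdot,\emp_k)$ is Lipschitz for the Euclidean norm, with a constant independent of $k$. The set $U^N$ has a Euclidean $\varepsilon$-net with at most $(1+2\sqrt N/\varepsilon)^{2N}=e^{(\chi+o(1))k}$ points. The proof of Theorem~\ref{thm:upper}, with this net, gives the claim.

\underline{$\limsup$-condition} Let $\tau_t=e^{-t\psi}/\int e^{-t\psi}$ for $t\ge0$. The function
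\[
D(t)=\int\tau_t\log\tau_t=-t\int\psi\tau_t-\log\int e^{-t\psi}
\]
is continuous, and $D(0)=0$. Suppose that it first reaches $\chi$ at some $t_*$. Then, as $t\uparrow t_*$,
\[
\int\psi\tau_t\to-\frac1{t_*}\Big(\chi+\log\int e^{-t_*\psi}\Big)\le\cE_\chi(\psi).
\]
Otherwise $D(t)<\chi$ for all $t$, and $\int\psi\tau_t\to\min\psi\le\cE_\chi(\psi)$ as $t\to\infty$. Apply Lemma~\ref{lem:second} for all rational $t$ with $D(t)<\chi$, all rational $r$, and a countable dense set of $\uu$. Almost surely, we obtain $\limsup_k\inf_O\bar J_{N_k}(\cdot,\emp_k)\le\cE_\chi(\psi)$ for every nonempty open $O\subseteq U^\infty$. This proves both convergence statements.

Finally, for small $t>0$, the first step and Lemma~\ref{lem:second} give $\cE_\chi(\psi)\le\int\psi\tau_t$. The right-hand side is less than $\int\psi$ unless $\psi$ is constant.
\end{proof}

\begin{remark}
For $L>1$, the linear ensemble attains the lower bound of Theorem~\ref{thm:upper} exactly. For $L=1$, it attains the critical order $k\asymp N\log N$, but not the worst-case constant, since then $h=2\chi$.
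\end{remark}

\section{Long-run average costs}\label{sec:ergodic}
Corollary~\ref{cor:iff} concerns the worst ensemble with given moduli. We now show that, for time-averaged costs of nonexpansive ensembles, controllability removes the growth condition for the optimal values. The limit problem is posed on the statistics of the input sequence.

\subsection{Assumptions}
\begin{assumption}\label{a:nonexp}
The spaces $X,U,\Theta$ are compact, $\ell_u$ is continuous, $F=0$, and $\alpha_x(s)=s$.
\end{assumption}
The total cost of \cite{FS} with a continuous terminal cost, divided by $N$, differs from this $J_N$ by $O(1/N)$. The next assumption asks that the ensemble can approximately join any of its trajectories.
\begin{assumption}\label{a:ctrl}
For all Borel maps $y\colon\Theta\to X$, all $\uu\in U^\infty$, and all $\eta>0$, there are $n,n'\ge0$ and $\ww\in U^{n'}$ with
\[
\int_\Theta d_X\big(\phi^\theta_\ww(n'),\phi^\theta_{\uu,y(\theta)}(n)\big)\diff\mu(\theta)<\eta.
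\]
\end{assumption}
With $n=0$, this is approximate ensemble controllability in $L^1(\mu)$. No bound on the steering time is required.

\begin{example}
Consider the Bloch ensemble $x_+=\exp(\theta(u_1\Omega_1+u_2\Omega_2))x$ on the unit sphere of $\R^3$, with a constant initial state. Here $\Omega_1,\Omega_2$ generate the rotations about two coordinate axes, $U$ is the closed unit disc, and $\Theta\subset(0,\infty)$ is a compact interval. All transitions are isometries. By the Lie bracket argument of \cite{LK}, products of transitions approximate $\exp(P(\theta)\Omega_j)$ uniformly, for $j=1,2$ and every odd polynomial $P$. Odd polynomials are dense in $L^1(\mu)$, so a decomposition into Euler angles shows that Assumption~\ref{a:ctrl} holds for every $\mu$.
\end{example}

Let $\sigma$ be the left shift on $U^\infty$, and let $\Pbs_\sigma\subseteq\Pbs(U^\infty)$ be the compact convex set of shift-invariant measures. Its extreme points are the ergodic measures. The \emph{statistics} of an input are
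\[
\pi_N(\uu)=\frac1N\sum_{n<N}\delta_{\sigma^n\uu}.
\]
Limits of statistics along $N\to\infty$ are invariant, and if $\pi$ is ergodic, then $\pi_N(\uu)\weak\pi$ for $\pi$-almost every $\uu$ \cite{Wal}. Under Assumption~\ref{a:nonexp}, the function $m_N(\uu,\theta)=\min_{x\in X}S_N(x,\uu,\theta)$ is continuous, and $m_{N+M}(\uu,\theta)\ge m_N(\uu,\theta)+m_M(\sigma^N\uu,\theta)$. By Fekete's lemma, we can define, for $\pi\in\Pbs_\sigma$,
\begin{equation}\label{eq:limit}
\cF(\pi)=\lim_N\frac1N\int m_N\diff(\pi\otimes\mu)=\sup_N\frac1N\int m_N\diff(\pi\otimes\mu).
\end{equation}
The first expression shows that $\cF$ is affine, and the second that it is lower semicontinuous. By Bauer's principle, it attains its minimum at an extreme point, that is, at an ergodic measure.

\subsection{Convergence results}
\begin{lemma}\label{lem:liminf}
Under Assumptions~\ref{a:cont} and \ref{a:nonexp}, let $\mu_k\weak\mu$, $N_k\to\infty$, and $\pi_{N_k}(\uu^{(k)})\weak\pi$. Then $\liminf_k\bar J_{N_k}(\uu^{(k)},\mu_k)\ge\cF(\pi)$.
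\end{lemma}
\begin{proof}
Fix $M$ and let $N\ge M$. Each stage belongs to at most $M$ windows of length $M$, and $0\le m_M\le MB$. Hence
\[
M\,S_N(x,\uu,\theta)\ge\sum_{n=0}^{N-M}m_M(\sigma^n\uu,\theta)\ge\sum_{n<N}m_M(\sigma^n\uu,\theta)-M^2B.
\]
It follows that
\[
\bar J_{N_k}(\uu^{(k)},\mu_k)\ge\frac1M\int m_M\diff\big(\pi_{N_k}(\uu^{(k)})\otimes\mu_k\big)-\frac{MB}{N_k}.
\]
The product measures converge weakly to $\pi\otimes\mu$. Let $k\to\infty$, and take the supremum over $M$.
\end{proof}

In \eqref{eq:limit}, every system chooses its best initial state anew for each horizon. Steering the ensemble to these states could take much longer than the horizon itself. The next proof avoids this by finding one family of initial states that serves all long horizons.

\begin{lemma}\label{lem:recovery}
Under Assumptions~\ref{a:cont}, \ref{a:nonexp}, and \ref{a:ctrl}, for every ergodic $\pi\in\Pbs_\sigma$ and $\eta>0$ there is $\uu^*\in U^\infty$ with $\pi_N(\uu^*)\weak\pi$ and
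\[
\int_\Theta\limsup_NJ_N(\uu^*,\theta)\diff\mu(\theta)\le\cF(\pi)+2\eta.
\]
\end{lemma}
\begin{proof}
The map $T(x,\uu,\theta)=(f(x,\uu(0),\theta),\sigma\uu,\theta)$ is continuous on the compact space $X\times U^\infty\times\Theta$. Using a countable dense subset of $X$, choose Borel maps $x_N(\uu,\theta)$ with $S_N(x_N,\uu,\theta)\le m_N(\uu,\theta)+1$. Let $\nu_N$ be the law of $(x_N,\uu,\theta)$ under $\pi\otimes\mu$, and let $\Lambda$ be a weak limit point of the averaged push-forwards $\frac1N\sum_{n<N}T^n_\#\nu_N$. Then $\Lambda$ is $T$-invariant. Its $(\uu,\theta)$-marginal is $\pi\otimes\mu$, since $\pi$ is invariant. Moreover, $\int\ell(x,\uu(0),\theta)\diff\Lambda=\cF(\pi)$ by \eqref{eq:limit}.

Let $g=\limsup_NS_N/N$. Then $g\circ T=g$, and $\int g\diff\Lambda=\cF(\pi)$ by Birkhoff's theorem. Since $\alpha_x(s)=s$,
\begin{equation}\label{eq:g}
|g(x,\uu,\theta)-g(x',\uu,\theta)|\le\gamma(d_X(x,x')).
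\end{equation}
Thus $g_*(\uu,\theta)=\min_xg(x,\uu,\theta)$ is Borel, and $\int g_*\diff(\pi\otimes\mu)\le\cF(\pi)$. The inputs $\uu$ with $\int g_*(\uu,\theta)\diff\mu(\theta)\le\cF(\pi)$ therefore have positive $\pi$-measure. Fix one that also satisfies $\pi_N(\uu)\weak\pi$. Using the countable dense set again, choose a Borel map $y$ with $g(y(\theta),\uu,\theta)\le g_*(\uu,\theta)+\eta$.

Since $X$ is bounded and $\gamma$ is continuous, Assumption~\ref{a:ctrl} provides $n,n'$, and $\ww\in U^{n'}$ such that the distance $d(\theta)=d_X(\phi^\theta_\ww(n'),\phi^\theta_{\uu,y(\theta)}(n))$ satisfies $\int\gamma(d(\theta))\diff\mu(\theta)\le\eta$. Let $\uu^*$ be $\ww$ followed by $\sigma^n\uu$. It has the same limiting statistics as $\uu$. By the invariance of $g$ and \eqref{eq:g},
\[
\limsup_NJ_N(\uu^*,\theta)=g\big(\phi^\theta_\ww(n'),\sigma^n\uu,\theta\big)\le g(y(\theta),\uu,\theta)+\gamma(d(\theta)).
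\]
Integration over $\theta$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:ergodic}
Under Assumptions~\ref{a:cont}, \ref{a:nonexp}, and \ref{a:ctrl}, the following holds almost surely, simultaneously for all sequences $N_k\to\infty$.
\begin{enumerate}
\item If $\pi_{N_k}(\uu^{(k)})\weak\pi$, then $\liminf_k\bar J_{N_k}(\uu^{(k)},\emp_k)\ge\cF(\pi)$.
\item For every ergodic $\pi\in\Pbs_\sigma$ there are $\uu^{(k)}$ with $\pi_{N_k}(\uu^{(k)})\weak\pi$ and $\bar J_{N_k}(\uu^{(k)},\emp_k)\to\cF(\pi)$.
\item Both $\bar V_{N_k}(\emp_k)$ and $\bar V_{N_k}(\mu)$ converge to $\min\cF$. If $\uu^{(k)}\in U^\infty$ minimises $\bar J_{N_k}(\cdot,\emp_k)$, then every limit point of $\pi_{N_k}(\uu^{(k)})$ minimises $\cF$.
\end{enumerate}
Moreover, almost surely,
\begin{equation}\label{eq:allN}
\lim_k\ \sup_{N\ge1}\big|\bar V_N(\emp_k)-\bar V_N(\mu)\big|=0.
\end{equation}
\end{theorem}
\begin{proof}
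\underline{$\liminf$-condition} Since $\Theta$ is compact, $\emp_k\weak\mu$ almost surely. So 1) follows from Lemma~\ref{lem:liminf}.

\underline{$\limsup$-condition} Choose a countable dense subset of the separable space $\{(\pi,\cF(\pi)):\pi\text{ ergodic}\}$. For each of its elements and each rational $\eta>0$, take $\uu^*$ from Lemma~\ref{lem:recovery}. Almost surely, the strong law of large numbers holds for all the countably many bounded functions $G_M=\sup_{N\ge M}J_N(\uu^*,\cdot)$. On this event, for every sequence $N_k\to\infty$,
\[
\limsup_k\bar J_{N_k}(\uu^*,\emp_k)\le\inf_M\int G_M\diff\mu=\int\limsup_NJ_N(\uu^*,\theta)\diff\mu(\theta).
\]
Now let $\pi$ be any ergodic measure. For each $j\ge1$, one of these inputs, say $\uu^*_j$, has limiting statistics within $1/j$ of $\pi$ in a fixed metric on $\Pbs(U^\infty)$, and satisfies $\limsup_k\bar J_{N_k}(\uu^*_j,\emp_k)\le\cF(\pi)+1/j$. Take $\uu^{(k)}=\uu^*_{j(k)}$ with $j(k)\to\infty$ slowly enough. Together with 1), this proves 2).

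\underline{Values and minimisers} Compactness of $\Pbs(U^\infty)$ and 1) give $\liminf_k\bar V_{N_k}(\emp_k)\ge\min\cF$. Part 2), at an ergodic minimiser, gives $\limsup_k\bar V_{N_k}(\emp_k)\le\min\cF$. The statement on limit points then follows from 1). All arguments remain valid with $\mu$ in place of $\emp_k$, which completes 3).

Finally, Corollary~\ref{cor:min} shows that, almost surely, $\bar V_N(\emp_k)\to\bar V_N(\mu)$ for each fixed $N$. If \eqref{eq:allN} failed, it would fail along a subsequence whose horizons are constant or tend to infinity. The first case has just been excluded, and the second contradicts 3).
\end{proof}

\begin{remark}
Assumption~\ref{a:ctrl} cannot be dropped. Take $X=\Theta=\T$ with the Haar measure, $U=\{0,1\}$, $f(x,u,\theta)=\theta^ux$, $\bar x_0=1$, and $\ell=1+\Re x$. Every reachable state has the form $\theta^n$, so $\bar V_N(\mu)\ge1$ for all $N$. By Kronecker's theorem, almost surely some $n$ brings $\theta_1^n,\ldots,\theta_k^n$ as close to $-1$ as we wish, and the input $0$ keeps them there. Hence $\lim_N\bar V_N(\emp_k)=0$ for every $k$.
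\end{remark}

\begin{remark}
Theorem~\ref{thm:ergodic} provides recovery sequences only at ergodic measures, which suffices for the minimisation problem. It asserts that the statistics of the sampled minimisers become optimal. It does not assert that these inputs are themselves nearly optimal for $\mu$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have extended the approximation theory of \cite{FS} to horizons that grow with the subensemble. For compact inputs, bounded costs, and concave non-contracting moduli, the entropy per system decides whether $k$ systems suffice for all ensembles, and it determines the worst-case error when they do not. A scalar linear ensemble exhibits the resulting change of the $\Gamma$-limit. For long-run averages of compact nonexpansive ensembles, approximate controllability restores the convergence of the optimal values at all horizons. It remains open to determine the limit at non-ergodic input statistics, and to treat growing horizons with unbounded costs.

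\begin{thebibliography}{99}\small
\bibitem{LK} J.-S. Li and N. Khaneja. Ensemble control of Bloch equations. \emph{IEEE Trans. Automat. Control}, 54(3):528--536, 2009.
\bibitem{S23} A. Scagliotti. Optimal control of ensembles of dynamical systems. \emph{ESAIM Control Optim. Calc. Var.}, 29:22, 2023.
\bibitem{S25} A. Scagliotti. Minimax problems for ensembles of control-affine systems. \emph{SIAM J. Control Optim.}, 63(1):502--523, 2025.
\bibitem{SS} A. Scagliotti and T. M. Surowiec. Risk-averse ensemble control for control-affine systems. arXiv:2605.02791, 2026.
\bibitem{FS} C. Fiedler and A. Scagliotti. Towards optimal control of ensembles of discrete-time systems. arXiv:2511.04230, 2025.
\bibitem{AW} Z. Artstein and R. J-B Wets. Consistency of minimizers and the SLLN for stochastic programs. \emph{J. Convex Anal.}, 2:1--17, 1995.
\bibitem{FKR} E. A. Feinberg, P. O. Kasyanov, and J. O. Royset. Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805, 2022.
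\bibitem{MM} O. Melnikov and J. Milz. Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems. arXiv:2407.18182, 2024.
\bibitem{JM} A. Javeed and J. Milz. Statistical inference for scenario-based dynamic optimization under uncertainty. arXiv:2607.14965, 2026.
\bibitem{AMS} M. S. Aronna, J. M. Machado, and O. Sierra Fonseca. Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics. arXiv:2611.21831, 2026.
\bibitem{QR} M. Quincampoix and J. Renault. On the existence of a limit value in some non expansive optimal control problems. arXiv:0904.3653, 2009.
\bibitem{DF} M. Della Rossa and L. Freddi. Pattern-preserving optimal control problems with increasing time horizon. arXiv:2506.09970, 2025.
\bibitem{CIM} X. Chen, E. S. Isik, and J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520, 2026.
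\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. Necessary and sufficient conditions for the uniform convergence of means to their expectations. \emph{Theory Probab. Appl.}, 26(3):532--553, 1981.
\bibitem{Lan} J. Langford. Tutorial on practical prediction theory for classification. \emph{J. Mach. Learn. Res.}, 6:273--306, 2005.
\bibitem{KS} P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. \emph{J. Comput. System Sci.}, 54(1):190--198, 1997.
\bibitem{Der} B. Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24(5):2613--2626, 1981.
\bibitem{Fri} A. M. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81(2):171--175, 1990.
\bibitem{SWP} M. Benedetti et al. Overlap gap and computational thresholds in the square wave perceptron. arXiv:2506.05197, 2025.
\bibitem{Cao} Y. Cao. On growth rates of sub-additive functions for semi-flows: Determined and random cases. \emph{J. Differential Equations}, 231(1):1--17, 2006.
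\bibitem{DM} G. Dal Maso. \emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434, 2012.
\bibitem{AJ} A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. \emph{J. Optim. Theory Appl.}, 155(3):1105--1123, 2012.
\bibitem{Wal} P. Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\end{thebibliography}

\end{document}
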